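# How many risers does a high-rise building need? Tight worst-case bounds for resilient water networks with scalable components

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheapest decentralized water supply of a high-rise building may use many rising pipes side by side. We determine the worst-case cost of allowing only $r$ of them, when the network must withstand $K$ pump failures. In our model, pumps have arbitrary characteristic diagrams and come in all sizes at concave prices. Pipes of every diameter $d$ are available, cost a multiple of $d^\delta$ per metre with $0<\delta\le 5/2$, and have a constant friction coefficient. For $N$ pressure zones and fixed $r$, the worst-case ratio to the best tree-shaped network is

$$\Theta\big(N^{1/(\beta+\beta^2+\dots+\beta^r)}\big),\qquad \beta=1+5/\delta,$$

with constants independent of $K$. For a published pipe cost model, the exponents for one, two and three risers are about $0.253$, $0.051$ and $0.012$. The growth needs both friction and economies of scale in pump prices: if either is absent, the worst-case ratio of a single riser is exactly $e$. If all costs are proportional to flow, we determine the exact ratio for every $r$. For equally spaced zones with equal demands, one riser with two booster stations costs at most twice the optimum.

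**Keywords** Water supply · Network design · Resilience · Pump system · Worst-case analysis · Cutwidth

## 1 Introduction

The upper floors of a tall building receive water through rising pipes and booster pumps. Altherr et al. (2019) optimize the pipe layout, the diameters, the pumps and their operation together, and require that the supply survives $K$ pump failures. They admit every tree in which each pressure zone is fed from a lower zone or from the water main. Such a tree may have as many pipes next to each other as there are zones.

Every one of these pipes occupies a shaft, so simple layouts are preferable. In the computations of Altherr et al., a single riser with pumps on several floors is roughly 10% more expensive than the best tree, and it becomes optimal more often as $K$ grows. These observations concern at most six zones and one pump catalog. They raise the question studied here: *how much can be lost if at most $r$ pipes may pass any floor?* We call the worst-case cost ratio the *price of $r$ risers*. We study it for scalable pumps and pipes, as defined in Sect. 3.

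Our main contribution is the order of this price for every $r$. Let pipe costs grow like the $\delta$-th power of the diameter, where $0<\delta\le5/2$, and set

$$\beta:=1+\frac5\delta,\qquad \varepsilon_r:=\frac1{\beta+\beta^2+\dots+\beta^r}.$$

With friction, the price lies between $N^{\varepsilon_r}/28$ and $O(r^2N^{\varepsilon_r})$, for every $K$ (Theorem 1). The reason for the growth is that one expensive pump can overcome the friction of many parallel branches at once, whereas friction accumulates along a riser. Each additional riser divides the exponent by more than $\beta$, but no fixed number of risers gives a constant price.

As a second contribution, we show that both ingredients of this mechanism are needed. Without friction, or with pump prices proportional to size, the price of one riser is exactly $e$. If all costs are proportional to flow, the price of $r$ risers is exactly

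$$\rho_r:=\min_{u>0}\frac{e^u-1}{u\,(1-e^{-ru})},$$

see Theorem 2 and Table 1.

The instances behind our lower bounds have geometrically growing heights and do not resemble real buildings. Our third contribution concerns equally spaced zones with equal demands, as in the tests of Altherr et al. For these, one riser with two booster stations is within a factor of two of the optimum (Proposition 1).

**Table 1** Exponents for the value $\delta=1.6975$ of Altherr et al. (2019), and exact prices for proportional costs (rounded)

| $r$ | 1 | 2 | 3 |
|---|---|---|---|
| $\varepsilon_r$ | 0.253 | 0.051 | 0.012 |
| $\rho_r$ | 2.718 | 1.917 | 1.641 |

Section 2 discusses earlier work and Sect. 3 defines the model. The general bounds are proved in Sect. 4 and the exact constants in Sect. 5. Section 6 treats identical zones, finite pump catalogs and velocity limits, and Sect. 7 lists open questions.

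## 2 Related work

*Water supply of buildings* D'Ambrosio et al. (2015) survey mathematical programming for water networks. Our model and our notion of resilience come from Altherr et al. (2019). They also show that, at constant efficiency and without friction, a single riser and a star need the same hydraulic power. Müller et al. (2021) compare central and decentralized booster stations and validate their models experimentally. We know of no worst-case comparison of layouts that includes investment costs, friction or failures.

*Structured solutions of covering and network problems* The closest worst-case result known to us concerns covering a demand profile by capacitated intervals. A factor of at most 16 is lost if each time slot must be covered by copies of a single interval (Chakaravarthy et al. 2012, Lemma 9, following Chakaravarthy et al. 2011). If time is read as pressure, this resembles a single riser without friction or failures, although their profiles need not be monotone. Goel and Post (2012) construct one tree that is near-optimal for all concave flow costs. Their problem has no pressure constraints.

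*Geometric thresholds* Lemma 3 uses randomly shifted geometric thresholds, a standard technique; see Goemans and Kleinberg (1998). It yields the optimal ratio $e$ for online bidding (Chrobak et al. 2008). The expression defining $\rho_r$ is also the logarithmic average of the acceleration ratio of an exponential schedule for a contract algorithm on $r$ processors. Guo et al. (2026) study the optimality of such schedules on average. We therefore claim no novelty for the number $\rho_r$ or for the scalar inequality in Lemma 4. Our contribution in Sect. 5 is that these numbers are the exact prices of layouts.

*Width and depth of trees* Trade-offs between the width and the depth of trees on a line underlie the transformations of Bentley and Saxe (1980) and the checkpointing of Griewank (1992). There, width $r$ forces depth of order $N^{1/r}$. Our exponent differs because the friction budget can be spread unevenly over the arcs. The trees in Lemma 2 resemble skip lists (Pugh 1990). Reducing the width by deleting a root path, as in Sect. 4.4, is a familiar argument; see Biedl (2015).

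## 3 Problem statement and model formulation

We write $[n]=\{1,\dots,n\}$. The inlet is node $0$, and the pressure zones are the nodes $v\in[N]$. They have heights $0=z_0<z_1<\dots<z_N$ and demands $D_v>0$. As in the tests of Altherr et al., the inlet pressure equals the pressure required in a zone, and both are normalized to zero.

An instance also specifies a finite catalog of pump families, a bound $M\ge1$ on the number of parallel pumps, an energy price $C^{\rm en}\ge0$, a number $K\ge0$ of failures, and the fraction $\Gamma\in(0,1]$ of the demand to be delivered after failures.

### 3.1 Modeling of pumps

A *family* $i$ consists of a compact set $\Lambda_i\subseteq\mathbb R_+^3$ of operating points $(q,\Delta h,p)$, giving flow, head and power, and of a concave price function $C_i:(0,\infty)\to\mathbb R_+$. A pump of size $s>0$ costs $C_i(s)$ and has the operating points $(sq,\Delta h,sp)$ with $(q,\Delta h,p)\in\Lambda_i$. Prices are *proportional* if every $C_i$ is linear.

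A *group* consists of $m\le M$ equal pumps in parallel. In regular operation they share the flow $q$ of the group equally, at a chosen operating point. The cost of the group is the price of its pumps plus $C^{\rm en}$ times their total power.

Suppose that $\zeta$ pumps of the group fail. Its *emergency head* is then the largest head that can be produced by at most $m-\zeta$ pumps sharing the flow $\Gamma q$ equally. If there is no such operating point, the group is bypassed and its head is zero.

### 3.2 Modeling of pipes

We consider two pipe laws.

*With friction*, a pipe of length $L$ and any diameter $d>0$ costs $\gamma Ld^\delta$ and loses the head $\kappa Lq^2/d^5$ at flow $q$. Here $\gamma,\kappa>0$ and $0<\delta\le5/2$ are constants. Put $\eta:=\delta/5\le1/2$, so that $\beta=1+1/\eta\ge3$. A pipe that loses the head $\varphi$ costs

$$\gamma L\,\big(\kappa Lq^2/\varphi\big)^{\eta}.\tag{1}$$

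The cost per metre is thus convex in the loss per metre. A pipe assembled from pieces of different diameters can therefore be replaced by a uniform pipe with the same loss and no greater cost. We use this without further mention.

*Without friction*, a pipe loses no head and costs $L\,c(q)$, where $c$ is concave and nonnegative.

### 3.3 Designs and their width

A *layout* is a spanning tree rooted at $0$ whose arcs $(u,v)$ satisfy $u<v$. It determines all flows. A *design* equips each arc $(u,v)$ with a pipe of length $z_v-z_u$ and with finitely many groups in series. Its cost is the total cost of its pipes and groups.

Let $P_v$ be the path from $0$ to $v$, and let $\Phi_v$ be its head loss in regular operation. A design is *feasible* if, for every zone $v$,

$$\text{the regular heads on }P_v\text{ sum to at least }z_v+\Phi_v,\tag{2}$$

and if, whenever at most $K$ pumps fail,

$$\text{the emergency heads on }P_v\text{ sum to at least }z_v+\Gamma^2\Phi_v.\tag{3}$$

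Condition (3) is the characterization of $K$-resilience in Lemma 4 of Altherr et al. (2019). Our model differs from theirs in that pump sizes and diameters are continuous, a family may occur repeatedly on an arc, the friction coefficient is constant, and there is no velocity limit. Section 6.2 returns to pump sizes and velocities.

An arc $(u,w)$ *crosses* zone $v$ if $u<v\le w$. The *width* of a design is the largest number of arcs crossing one zone. Width one means a single riser. We denote by $\mathrm{OPT}_r$ the infimum of the costs of feasible designs of width at most $r$, and by $\mathrm{OPT}$ the infimum over all feasible designs. We assume that a feasible design exists.

### 3.4 Resizing and rearranging components

All our upper bounds rearrange a given feasible design, of cost $Z$. Cut its pipes at the heights $z_v$, and call the resulting *pieces* and the groups its *elements*. We identify $P_v$ with the set of its elements.

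An element $a$ with flow $q_a$ has a *copy* for every flow $x>0$. For a group, multiply the pump size by $x/q_a$. For a piece with friction, multiply the diameter by $(x/q_a)^{2/5}$. For a piece without friction, only the flow changes. A copy has the same regular head, emergency heads and loss as the original. Every copy below is made for the flow that actually passes through it.

The cost $c_a(x)$ of the copy is concave and nonnegative, hence nondecreasing. There are therefore $f_a,w_a\ge0$ with

$$c_a(x)\le f_a+w_ax\quad\text{for all }x>0,\tag{4}$$

with equality at $x=q_a$. For a piece with friction, $c_a(x)=c_a(q_a)(x/q_a)^{2\eta}$ and $w_a=2\eta\,c_a(q_a)/q_a$. Define

$$\pi_v:=\sum_{a\in P_v}w_a,\qquad F:=\sum_af_a,\qquad V:=\sum_aw_aq_a=\sum_{v\in[N]}D_v\pi_v .$$

Then $Z=F+V$.

New layouts are described by a *skeleton*. It consists of nodes $0=t_0<t_1<\dots<t_n=N$ and of parents $\mathrm{pa}(k)\in\{0,\dots,k-1\}$ for $k\in[n]$. *Block* $k$ is the set of zones $t_{k-1}+1,\dots,t_k$. *Line* $k$ is the path that starts at $t_{\mathrm{pa}(k)}$ and then visits the zones of block $k$ in order. The lines form a layout of width

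$$\max_{j\in[n]}\big|\{k:\mathrm{pa}(k)<j\le k\}\big|.\tag{5}$$

Let $X_k$ be the flow entering line $k$. Every flow on this line is at most $X_k$, and

$$X_k\le Q_k:=\sum_{v>t_{k-1}}D_v .$$

The *standard piping* of line $k$ consists of copies of the pieces of $P_{t_k}$ between the heights $z_{t_{\mathrm{pa}(k)}}$ and $z_{t_k}$. It loses at most $\Phi_{t_k}$. All groups of a line will be placed on its first arc. Finally, *stage* $S_k$ is the set of groups that lie on $P_{t_k}$ but on none of $P_{t_1},\dots,P_{t_{k-1}}$.

## 4 The price of few risers

**Theorem 1** *Consider pipes with friction, and let $r\ge1$.*

*(a) There is a constant $C$, depending only on $\delta$, such that every instance satisfies*

$$\mathrm{OPT}_r\le C\,r^2\,n_0^{\varepsilon_r}\,\mathrm{OPT},\qquad n_0:=\min\Big\{N,\ 1+\log_2\frac{D_1+\dots+D_N}{D_N}\Big\}.$$

*(b) For all $N$, $K$, $M$ and $\Gamma$ there is an instance with one pump family, the same for all $r$, such that $\mathrm{OPT}_r\ge\frac1{28}N^{\varepsilon_r}\,\mathrm{OPT}$.*

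Since $\frac12\beta^{-r}\le\varepsilon_r\le\beta^{-r}$, a constant price requires $\Omega(\log\log N)$ risers, and $O(\log\log N)$ risers give the price $O((\log\log N)^2)$.

For part (a), we first select the nodes $t_k$. We then choose the parents and decide how much friction each line may have.

### 4.1 Selection of zones

**Lemma 1** *There are nodes $0=t_0<\dots<t_n=N$ with $Q_{k+1}\le Q_k/2$ for $k<n$ and*

$$\sum_{k\in[n]}Q_k\pi_{t_k}\le4V.$$

*In particular, $n\le n_0$.*

***Proof*** Let $\bar D_v:=\sum_{w>v}D_w$, so that $Q_k=\bar D_{t_{k-1}}$. Define $\hat\pi(x):=\pi_v$ for $x\in[\bar D_v,\bar D_{v-1})$. The integral of $\hat\pi$ is $V$.

Given $t_{k-1}<N$, let $t_k$ minimize $\pi_v$ among the zones with $\bar D_v\le Q_k/2$. These zones include $N$ and exceed $t_{k-1}$. Then $Q_{k+1}\le Q_k/2$, and $\hat\pi\ge\pi_{t_k}$ on $[0,Q_k/2)$. Hence

$$Q_k\pi_{t_k}\le4\int_{Q_k/4}^{Q_k/2}\hat\pi(x)\,dx .$$

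The intervals of integration do not overlap, which gives the bound on the sum. The last claim follows from $D_N\le Q_n\le2^{1-n}Q_1$. □

### 4.2 Distribution of friction

Multiplying the diameter of a pipe by $x^{-1/5}$ multiplies its loss by $x$ and its cost by $x^{-\eta}$. The next lemma chooses such a factor for each line.

**Lemma 2** *Let $\Pi_1,\dots,\Pi_n\ge0$ and $R:=\lceil n^{\varepsilon_r}\rceil$. There are parents for which (5) is at most $r$, and numbers $x_k\in(0,1]$, such that*

$$x_k+x_{\mathrm{pa}(k)}+x_{\mathrm{pa}(\mathrm{pa}(k))}+\dots\le rR\quad\text{for all }k\in[n],\tag{6}$$

*where the sum stops before the index $0$, and*

$$\sum_{k\in[n]}x_k^{-\eta}\,\Pi_k\le2rR\sum_{k\in[n]}\Pi_k.\tag{7}$$

***Proof*** Let $g_1:=1$, and let $g_{\ell+1}$ be the least multiple of $g_\ell$ that is at least $(Rg_\ell)^\beta$. Then

$$g_{\ell+1}\le2(Rg_\ell)^\beta\qquad\text{and}\qquad g_{r+1}\ge R^{\beta+\dots+\beta^r}\ge n .$$

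Draw $\xi$ uniformly from $\{0,\dots,g_r-1\}$. The *class* of $k\in[n]$ is the largest $\ell\in[r]$ such that $g_\ell$ divides $k+\xi$. The index $0$ has class $r$. For $k$ of class $\ell$, let $\mathrm{pa}(k)$ be the largest smaller index of class at least $\ell$, and set

$$x_k:=Rg_\ell/g_{\ell+1}\le1 .$$

If $k<k'$ have the same class, then $\mathrm{pa}(k')\ge k$. Each set in (5) therefore contains at most one index of each class, and the width is at most $r$.

Along a chain $k,\mathrm{pa}(k),\dots$ the classes do not decrease, so the members of a class $\ell$ are consecutive in the chain. Let $\ell<r$. No index between these members has a class greater than $\ell$. After adding $\xi$, they are thus multiples of $g_\ell$ lying between two consecutive multiples of $g_{\ell+1}$, and there are at most $g_{\ell+1}/g_\ell$ of them. The same bound holds for $\ell=r$, because $n\le g_{r+1}$. Each class therefore contributes at most $R$ to (6).

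An index has class $\ell$ with probability at most $1/g_\ell$. In that case, since $\eta(\beta-1)=1$,

$$x_k^{-\eta}\le\big(2(Rg_\ell)^{\beta-1}\big)^\eta\le2Rg_\ell .$$

The expectation of $x_k^{-\eta}$ is thus at most $2rR$, and some $\xi$ satisfies (7). □

### 4.3 Upper bound

***Proof of Theorem 1(a)*** Take a feasible design of cost $Z$, and choose $t_1,\dots,t_n$ by Lemma 1. Let $\Pi_k$ be the sum of $c_a(Q_k)$ over the pieces $a\in P_{t_k}$.

We first bound $\sum_k\Pi_k$. For a fixed piece $a$, the terms with $Q_k\le q_a$ sum to at most $c_a(q_a)/(1-4^{-\eta})$, because the $Q_k$ at least halve. If $Q_k>q_a$, then

$$c_a(Q_k)\le c_a(q_a)\,Q_k/q_a=w_aQ_k/(2\eta).$$

By Lemma 1, these terms sum to at most $2V/\eta$ over all $k$ and all pieces $a\in P_{t_k}$. Hence

$$\sum_k\Pi_k\le C'Z,\qquad C':=\frac1{1-4^{-\eta}}+\frac2\eta.\tag{8}$$

Apply Lemma 2 to these weights. Give line $k$ the standard piping, with all diameters multiplied by $x_k^{-1/5}$. On its first arc, place in series $rR+1$ copies of every group in $S_{\mathrm{pa}(k)+1}\cup\dots\cup S_k$. The width is at most $r$.

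*Feasibility.* Let $v$ be a zone of block $k$. Its new path runs through the lines $k,\mathrm{pa}(k),\dots$, and the intervals $(\mathrm{pa}(j),j]$ of these lines partition $[k]$. The path therefore carries $rR+1$ disjoint sets of groups, each of which is a copy of $S_1\cup\dots\cup S_k$.

Each such set contains a copy of every group on $P_{t_j}$, for every $j\le k$. Heads are nonnegative, so by (2) the set produces at least $z_{t_j}+\Phi_{t_j}$ for every $j\le k$. In particular, it produces at least $z_v$, and at least $\Phi^*:=\max_{j\le k}\Phi_{t_j}$. By (6), the new path loses at most $rR\,\Phi^*$. One set covers the height and the other $rR$ sets cover the loss, which proves (2).

If at most $K$ pumps fail, then at most $K$ fail in each set. The same argument, with all losses multiplied by $\Gamma^2$, proves (3).

*Cost.* By (7) and (8), the pipes cost at most $2rRC'Z$. Stage $S_j$ is used on the lines $k$ with $\mathrm{pa}(k)<j\le k$. There are at most $r$ of these, and their flows are at most $Q_k\le Q_j$. The stages are disjoint, so by (4) and Lemma 1 the groups cost at most

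$$r(rR+1)\sum_{j}\sum_{a\in S_j}(f_a+w_aQ_j)\le r(rR+1)(F+4V)\le8r^2RZ .$$

Since $R\le2n_0^{\varepsilon_r}$, the claim holds with $C=16+4C'$. □

### 4.4 Lower bound

***Proof of Theorem 1(b)*** Let $z_v:=2^{v-N-1}$ for $v\in[N]$, and define $D_v$ by

$$\gamma\,\frac{z_v}2\Big(\kappa\,\frac{z_v}2\,D_v^2\Big)^\eta=1.\tag{9}$$

Then $D_{v+1}=2^{-\beta/2}D_v\le D_v/2$. Let $C^{\rm en}=0$. The only pump family has

$$\Lambda=\Big[0,\sum_vD_v\Big]\times\Big[0,\frac1{K+1}\Big]\times\{0\}$$

and the price $N/(K+1)$ for every size.

*A cheap design.* Use the arcs $(0,1)$ and $(1,v)$ for $v\ge2$, each with loss $1/4$. The arc into $v$ has length at most $z_v$ and flow at most $2D_v$. By (1) and (9), it costs at most $2\cdot32^\eta<12$. Put $2K+1$ pumps of size one in series on $(0,1)$. Even after $K$ failures they produce the head $1\ge z_v+1/2$. Hence $\mathrm{OPT}\le14N$.

*Narrow designs.* Consider a feasible design of width at most $r$, and write its cost as $RN$. Let $\varphi_v$ be the loss on the arc into $v$. This arc has length at least $z_v/2$ and flow at least $D_v$, so it costs at least $\varphi_v^{-\eta}$. All groups together produce a head of at most $R$, since each unit of head costs at least $N$. Consequently,

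$$\sum_{v\in[N]}\varphi_v^{-\eta}\le RN,\qquad \sum_{v\text{ on }P_w}\varphi_v\le R\quad\text{for all }w.\tag{10}$$

These inequalities give $R^{-\eta}\le R$, so $R\ge1$.

We now delete the zones in rounds. A *gap* is a maximal interval of zones that have not been deleted. In each round and for each gap, we delete the highest zone of the gap and all its ancestors in that gap.

Suppose that a zone $v$ survives a round. Then the path to the highest zone of its gap has an arc $(u,w)$ with $u<v<w$, and $w$ is deleted in this round. Different rounds give different arcs. A zone surviving $r$ rounds would be crossed by these $r$ arcs and by its own incoming arc. Thus no zone survives $r$ rounds.

For $j\ge1$, let $\nu_jN$ be the number of zones deleted in the first $j$ rounds, and put $\nu_0:=1/N$. After $j$ rounds there are at most $\nu_jN$ gaps. This is clear for $j=0$. For $j\ge1$, each gap is followed by a deleted zone, since $N$ is deleted in the first round.

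The $k$ zones deleted in round $j+1$ thus lie on at most $\nu_jN$ root paths. By (10), their losses $\varphi_v$ sum to at most $R\nu_jN$. If $k>0$, convexity of $\varphi\mapsto\varphi^{-\eta}$ gives

$$RN\ge k\,\Big(\frac{R\nu_jN}{k}\Big)^{-\eta},\qquad\text{that is,}\qquad \frac kN\le R\,\nu_j^{1/\beta}.$$

Therefore $\nu_{j+1}\le\nu_j+R\nu_j^{1/\beta}\le2R\,\nu_j^{1/\beta}$, and by induction

$$1=\nu_r\le(2R)^{1+\beta^{-1}+\dots+\beta^{-(r-1)}}\,N^{-\beta^{-r}} .$$

Raising this to the power $\beta^r$ yields $N\le(2R)^{\beta+\dots+\beta^r}$. Hence $R\ge N^{\varepsilon_r}/2$, and $\mathrm{OPT}_r\ge N^{1+\varepsilon_r}/2$. □

## 5 Cases with a constant price

The instance of Sect. 4.4 combines friction with pumps that do not become cheaper at small flows. We now remove one of these two features. Note that $\rho_1=\min_{u>0}e^u/u=e$, that $\rho_r\le e$, and that $\rho_r\to1$, as the choice $u=(\ln r)/r$ shows.

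**Theorem 2** *Let $K$ and $\Gamma$ be arbitrary.*

*(a) If pump prices are proportional, or if there is no friction, then $\mathrm{OPT}_1\le e\cdot\mathrm{OPT}$.*

*(b) If pump prices are proportional and pipe costs are proportional to flow (that is, $c$ is linear or $\delta=5/2$), then $\mathrm{OPT}_r\le\rho_r\,\mathrm{OPT}$ for every $r$.*

*(c) These constants are best possible. For each pipe law, each $r$ and each $\rho<\rho_r$, there is an instance with proportional pump prices, equal demands and a sufficiently large $M$ such that $\mathrm{OPT}_r>\rho\,\mathrm{OPT}$.*

### 5.1 Upper bounds

**Lemma 3** *There is a skeleton with $\mathrm{pa}(k)=\max\{k-r,0\}$, and hence of width at most $r$, such that $\sum_kX_k\pi_{t_k}\le\rho_rV$.*

***Proof*** There are finitely many skeletons, so by continuity we may assume that all $\pi_v$ are positive. Let $u$ attain the minimum defining $\rho_r$. Draw $\xi$ uniformly from $[0,1)$, and call the numbers $e^{(j+\xi)u}$, $j\in\mathbb Z$, thresholds.

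For a threshold $b\ge\min_v\pi_v$, let $t(b):=\max\{v:\pi_v\le b\}$. Let $t_1<\dots<t_n=N$ be the values taken by $t(b)$, and let $b_k$ be the least threshold giving $t_k$. Then $\pi_{t_k}\le b_k$ and $b_{k+1}\ge e^ub_k$.

Let $v$ be in block $k$, and let $b(v)$ be the least threshold that is at least $\pi_v$. Since $t(b(v))\ge v>t_{k-1}$, we have $b(v)\ge b_k$. The water for $v$ enters the lines $k,k-r,k-2r,\dots$, so

$$\sum_kX_k\pi_{t_k}\le\sum_v\frac{D_v\,b(v)}{1-e^{-ru}} .$$

The number $\ln(b(v)/\pi_v)$ is uniform on $[0,u)$. The expectation of $b(v)$ is therefore $\pi_v(e^u-1)/u$, and some $\xi$ gives the claim. □

***Proof of Theorem 2(a) and (b)*** Use the skeleton of Lemma 3 with the standard piping. By (5), every piece is copied at most $r$ times.

First let pump prices be proportional, so that $f_a=0$ for every group. Give line $k$ one copy of every group on $P_{t_k}$. By (2) and (3) for the zone $t_k$, these copies cover the entire rise and loss of the line, both in regular operation and after at most $K$ failures. Summing along the lines of a root path shows that the design is feasible. By (4), its cost is at most

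$$rF+\sum_kX_k\pi_{t_k}\le rF+\rho_rV .$$

For $r=1$ this is at most $eZ$. Under the assumptions of (b), $F=0$ and the bound is $\rho_rZ$.

Now suppose that there is no friction and $r=1$. Give line $k$ one copy of every group in $S_k$. The path to a zone of block $k$ then contains a copy of every group on $P_{t_k}$, so the design is feasible. Each element is copied at most once, and the cost is at most $F+eV\le eZ$. □

### 5.2 Sharpness

Let $E(u,\theta):=(e^u-1)/(1-e^{-\theta})$. The lower bound needs a supporting plane for this nonconvex function.

**Lemma 4** *For each $r$ there is $\lambda>0$ such that $E(u,\theta)+\lambda\theta\ge(\rho_r+\lambda r)\,u$ for all $u,\theta>0$.*

***Proof*** Let $u^*$ minimize $E(u,ru)/u$, and put $\lambda:=-\partial_\theta E(u^*,ru^*)>0$. Stationarity gives $\partial_uE(u^*,ru^*)=\rho_r+\lambda r$. Define

$$\Psi(u):=\min_{\theta>0}\big(E(u,\theta)+\lambda\theta\big)-(\rho_r+\lambda r)u .$$

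The function $E$ is strictly convex in $\theta$, so for $u=u^*$ the minimum is attained at $\theta=ru^*$. Hence $\Psi(u^*)=\Psi'(u^*)=0$. The choice $\theta=\sqrt u$ shows that $\Psi(u)\to0$ as $u\to0$. By Rolle's theorem, $\Psi'$ has another zero $u_0\in(0,u^*)$.

With $A:=e^u-1$ and $B:=1/(e^\theta-1)$ we have $E=A(1+B)$. The minimizing $\theta$ is determined by $AB(1+B)=\lambda$, so $B$ decreases strictly from $\infty$ to $0$ as $u$ grows. Moreover,

$$\Psi'(u)+\rho_r+\lambda r=(1+A)(1+B)=1+B+\lambda/B .$$

Thus $\Psi'$ first decreases strictly and then increases strictly. It is positive on $(0,u_0)$, negative on $(u_0,u^*)$ and positive beyond $u^*$. It follows that $\Psi\ge0$. □

***Proof of Theorem 2(c)*** Let $N$ be large, and put $D_v=1$, $z_v=(3N^2)^v$ for $v\in[N]$, $M=N+K$ and $C^{\rm en}=0$. For $i\in[N]$, family $i$ has

$$\Lambda_i=[0,1]\times[0,2z_i]\times\{0\},\qquad C_i(s)=\frac{\Omega s}{N-i+1}.$$

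We measure all costs in units of $\Omega$.

*A cheap design.* Connect each zone $v$ to the inlet by a pipe with loss at most $z_v$, and install $M$ parallel pumps of family $v$ and size $1/N$. This design is feasible. Choose $\Omega$ so large that its pipes cost at most one unit. Then

$$\mathrm{OPT}\le(1+K/N)(1+\ln N)+1=\ln N+O(1).$$

*Narrow designs.* Consider a feasible design of width at most $r$ and cost $Z$. We show that $Z\ge\rho_r\ln N-O(\ln\ln N)$, and may assume $Z\le e\ln N\le N$.

Give a group $a$ of family $i$ the weight $\omega_a:=1/(N-i+1)\ge1/N$. Its price is at least $\omega_aq_a$, so $Z$ is at least the sum of the weights of all paths $P_v$. In particular, each path has weight at most $e\ln N$ and carries at most $N^2$ groups. Since $2N^2z_t<z_{t+1}$, condition (2) implies the following for every $t\ge0$:

$$\text{if all groups on }P_v\text{ belong to families at most }t,\text{ then }v\le t.\tag{11}$$

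Fix an order of the groups on each arc. Let $y^-(a)$ be the total weight of the groups preceding $a$ on its way from the inlet, and let $y^+(a):=y^-(a)+\omega_a$. The *reach* of $a$ is the minimum of its family index and the highest zone supplied through $a$. Define

$$Y_v:=\min\{y^+(a):a\text{ has reach at least }v\}.$$

By (11), $P_v$ contains a group of reach at least $v$, so its weight is at least $Y_v$. The sequence $Y_v$ is nondecreasing. Let $t_1<\dots<t_n=N$ be the last indices of the maximal runs on which it is constant, and let $t_0=0$. Choose a group $a_k$ attaining $Y_{t_k}$, and write $y_k^\pm:=y^\pm(a_k)$. Then

$$Z\ge\sum_k(t_k-t_{k-1})\,y_k^+,\qquad y_k^+-y_k^-\ge\frac1{N-t_k+1}.\tag{12}$$

We claim that each $y\ge0$ lies in at most $r$ of the intervals $[y_k^-,y_k^+)$. Let $l$ be the least index with $y<y_l^+$; if there is none, the claim is trivial. Put $t:=t_{l-1}$, and consider the indices $k$ whose interval contains $y$. They satisfy $k\ge l$, so $a_k$ has reach greater than $t$.

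A group $a$ preceding such an $a_k$ has $y^+(a)\le y<Y_{t+1}$, and hence reach at most $t$. This has two consequences. First, none of the groups $a_k$ under consideration precedes another. Second, since $a$ supplies a zone above $t$, its family is at most $t$. By (11), the arc carrying $a_k$ then starts at a node at most $t$.

Following the tree from this arc to a zone above $t$, we meet an arc that crosses $t+1$. Different indices $k$ give different arcs, because otherwise their groups would lie on a common root path. The claim follows from the bound on the width.

In particular, at most $r$ of the numbers $y_k^-$ are zero. For the other indices, put $\theta_k:=\ln(y_k^+/y_k^-)$. Their intervals lie in $[1/N,\,e\ln N]$, so integrating the claim against $dy/y$ gives

$$\sum_k\theta_k\le r\ln(eN\ln N).$$

Let $u_k:=\ln\frac{N-t_{k-1}+1}{N-t_k+1}$, so that $\sum_ku_k=\ln(N+1)$, and let $\psi:=\rho_r+\lambda r\ge1$. If $y_k^->0$, the $k$-th summand in (12) is at least

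$$E(u_k,\theta_k)\ge\psi u_k-\lambda\theta_k$$

by Lemma 4. If $y_k^-=0$, it is at least $e^{u_k}-1\ge\psi u_k-\psi\ln\psi$. Altogether,

$$Z\ge\psi\ln N-\lambda r\ln(eN\ln N)-r\psi\ln\psi=\rho_r\ln N-O(\ln\ln N).$$

Letting $N\to\infty$ completes the proof. □

## 6 Application to buildings

### 6.1 Identical zones

If all zones are alike, a supply path can be moved to another height. This bounds the price even when friction and economies of scale are both present.

**Proposition 1** *Let $z_v=vz_1$ and $D_v=D$ for all $v$. Under either pipe law, every feasible design of cost $Z$ can be replaced by a feasible single riser of cost at most $2Z$ with pumps on at most two arcs.*

***Proof*** Fix $t\in[N]$. Build the riser up to zone $t$ from a copy of $P_t$, with all its groups on $(0,1)$. Build the rest from a copy of $P_{N-t}$ shifted up by $t$ zones, with all its groups on $(t,t+1)$. For $t=N$ the second part is empty, and we set $\pi_0:=0$.

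Each part covers its own rise and loss, also after at most $K$ failures, so the riser is feasible. By (4), it costs at most

$$2F+ND\,\pi_t+(N-t)D\,\pi_{N-t}.$$

The average of this bound over $t\in[N]$ is at most $2F+2\sum_vD\pi_v=2Z$. □

### 6.2 Finite catalogs and velocity limits

The exponent in Theorem 1 does not depend on having a continuum of pump sizes or on allowing arbitrary velocities.

**Proposition 2** *(a) Suppose that pumps exist only in size one and that any number may be placed in parallel. Suppose also that surplus flow can be recirculated, so that $(q,\Delta h,p)\in\Lambda_i$ implies $(q',\Delta h,p)\in\Lambda_i$ for $0\le q'\le q$. Then Theorem 1 remains true with a larger constant $C$. Moreover, $\mathrm{OPT}_1\le(1+e)\,\mathrm{OPT}$ without friction, and $\mathrm{OPT}_1\le4\,\mathrm{OPT}$ for identical zones.*

*(b) If $\delta\le2$, Theorem 1 remains true when $q/d^2$ is bounded by a given positive constant in every pipe, with or without the changes in (a).*

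***Proof*** (a) To copy a group of $m$ pumps for the flow $\sigma q_a$, use $\lceil\sigma\rceil m$ pumps with the same head and the same power per pump. After $\zeta<m$ failures, at least $\lceil\sigma\rceil(m-\zeta)$ pumps remain. The copy can thus run $\lceil\sigma\rceil$ times as many pumps as the original, and its emergency heads are no smaller.

The copy costs at most $(1+\sigma)c_a(q_a)$. Inequality (4) therefore holds with $f_a=c_a(q_a)$ and $w_a=c_a(q_a)/q_a$, now without equality at $q_a$. With this choice $F\le Z$ and $V\le Z$. Substituting these bounds into the cost estimates of Sects. 4.3, 5.1 and 6.1 gives the upper bounds. The cheap design in Sect. 4.4 uses only size one, and the lower bound there holds for any $M$.

(b) When copying a piece for the flow $\sigma q_a$ with $\sigma>1$, multiply its diameter by $\sigma^{1/2}$ instead of $\sigma^{2/5}$. Then no copy has a larger velocity or loss than its original. For $\sigma>1$ the cost is at most $\sigma c_a(q_a)$, which is the only bound used for this case in Sect. 4.3. The factors $x_k\le1$ only widen pipes, and replacing pieces by a uniform pipe does not reduce the smallest diameter.

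For the lower bound, multiply all demands and the flow range of $\Lambda$ by $s$, and the pump price by $s^{2\eta}$. This multiplies all costs by $s^{2\eta}$ and the velocities in the cheap design by $s^{1/5}$. For small $s$ that design respects the limit. □

## 7 Conclusion

For scalable components with friction and concave pump prices, the price of a fixed number $r$ of risers is $\Theta(N^{\varepsilon_r})$, with constants independent of the number of failures. The price of one riser drops to exactly $e$ if friction or the economies of scale of pumps are removed. It is at most two for identical zones, which gives a worst-case counterpart to the good performance of single risers observed by Altherr et al. (2019).

Several questions remain open. We do not know whether the factor $r^2$ in Theorem 1 can be removed, which would show that $\Theta(\log\log N)$ risers are necessary and sufficient for a constant price. Nor do we know the best constant for identical zones. Finally, our upper bounds transform a given design and do not compute a good one from scratch. It would be useful to exploit small width in algorithms for the design problem itself.
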